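# Learning to Pay a Learning Agent in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platforms often rely on agents who carry out multi-step tasks and who learn as they go. We study a principal who steers such an agent through an episodic Markov decision process (MDP) by posting nonnegative payments on state-action pairs. She knows neither the environment nor the agent's rewards, estimates or learning rule. Her benchmark is a clairvoyant who posts the best payments in every episode. To our knowledge, square-root regret against a learning agent has been available only for one-step (bandit) problems.

We determine the optimal rate for multi-step problems. Following Zhao, Zhu and Haskell (2022), we describe the agent by a sequence of perceived models and measure their total variation $V$. Provided that his transition estimates are statistically reasonable, a polynomial-time policy attains regret $\tilde O(\sqrt{(1+V)T})$ over $T$ episodes, times a polynomial in the size of the MDP. It does not need to know $V$, and its dependence on $T$ and $V$ is optimal up to logarithms. The regret is $\tilde O(\sqrt T)$ against certainty-equivalent, Bayesian, optimistic and Q-learning agents, also when they explore at random at a decaying rate.

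For a platform, this means that one payment rule serves many kinds of learners. When a model-based agent estimates his rewards consistently, the same rule also gives $\tilde O(\sqrt T)$ regret in social welfare.

## 1. Introduction

A delivery platform pays bonuses to influence the routes of a courier who is still learning which routes suit him. A bonus late in a route affects his earlier choices, and a bonus that was sufficient last week may be insufficient today. We model this as a repeated game in an episodic MDP. The principal (she) posts payments, and the agent (he) plans against them using his current estimates. She sees only the resulting trajectory and her own rewards.

The principal faces three difficulties.

1. **Unknown Learning Rule:** The payment needed to induce an action moves with the agent's private estimates. A slight underpayment can change his whole route.
2. **Coupled Incentives:** A refusal at one state may be caused by an overpayment at a later state. The problem does not split into one bandit problem per state.
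3. **Rare States:** The principal cannot return to a state at will. Her information about states that are hard to reach is therefore often out of date.

This leads to our main question: *Can the principal attain $\tilde O(\sqrt T)$ regret, polynomial in the size of the MDP, against a planning agent whose learning rule she does not know?*

### 1.1. Our Contributions

The answer is yes. Let $S$ be the total number of states, $A$ the number of actions and $H$ the episode length.

1. We give a policy $\pi_{\rm PRAM}$ with regret
$$\tilde O\Big(H^{9/2}S^2\sqrt{AT}+H^2S^{3/2}A\sqrt{(H+V)T}+H^3S^2A\,p\Big).$$
Here $V$ is the variation of the agent's perceived action gaps, and $p$ bounds the expected number of episodes in which he acts arbitrarily. Neither is an input (Theorem 1).
2. Every policy has regret $\Omega(\sqrt{(1+V)T}+p)$ (Theorem 2). We do not claim that our exponents of $S$, $A$ and $H$ are optimal.
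3. Standard learners have $V$ logarithmic in $T$, so the regret against them is $\tilde O(\sqrt T)$ (Theorem 3). A corresponding welfare guarantee gives an online Coase theorem for MDPs at the square-root rate (Theorem 4).
4. The main new tool is a contract whose safety margin at a state is inversely proportional to the probability of reaching that state. One scalar then controls obedience throughout the MDP (Lemma 4), and errors do not compound across steps.

### 1.2. Related Works

**Pricing against a Learner:** Our starting point is Zhao, Zhu and Haskell (2022), who study wholesale pricing against a learning retailer. We take three ideas from them. The variation budget is placed on the follower's beliefs, because the leader's payoff is discontinuous. Offers carry a margin, so that a surprising response is informative. Epochs are counted through the variation that each one consumes. Random checks for change appear in Karnin and Anava (2016) and Paes Leme et al. (2021). Feng and Rezaeimoghadam (2026) combine margins with restarts in contextual pricing. All these problems have one step per round.

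**Principal-Agent Bandits:** Scheid et al. (2024a) obtain $\tilde O(\sqrt T)$ regret against an agent who knows his rewards. For an agent who learns empirical means, Liu and Ratliff (2025) obtain $\tilde O(\sqrt T)$ if he is greedy and $\tilde O(T^{2/3})$ if he also explores, improving on Dogan et al. (2023). At $H=1$ our benchmark is theirs, and our exponent of $T$ is $1/2$ in both cases, with a worse dependence on $A$. Our contribution concerns $H\ge2$, where the second and third difficulties arise. Scheid et al. (2024b) prove an online Coase theorem for bandits at rate $\tilde O(T^{3/4})$. They assume a regret guarantee for the agent, which is not comparable with our assumptions.

**Incentives in MDPs:** Policy teaching and reward shaping by a principal are studied by Zhang and Parkes (2008) and Ben-Porat et al. (2024). Wu et al. (2024) prove regret bounds with hidden actions, for an agent who does not learn. The closest setting to ours is that of Helou (2026), where both parties learn and welfare regret is shown to be sublinear under regret-based conditions on the agent.

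**Reinforcement Learning Tools:** We use potential-based shaping (Ng et al. 1999), optimistic value iteration (Azar et al. 2017), and reward-free exploration (Jin et al. 2020) with inverse-count bonuses (Ménard et al. 2021). Our probing rate is tuned in the self-confident style of Auer et al. (2002b).

### 1.3. Organization

Section 2 sets up the model, and Section 3 examines an informed agent. Section 4 gives the policy and its regret bound. Section 5 treats specific learners, and Section 6 concludes. Deferred proofs are in the Electronic Companion.

## 2. Problem Formulation

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. Let $T\ge2$ and $L=\lceil\log_2T\rceil$.

The $S$ states are partitioned into $H$ layers, so $S\ge H$. The first layer is $\{s_1\}$. There are $A\ge2$ actions and $n=SA$ pairs $z=(s,a)$. A kernel $K$ maps each pair to a distribution on the next layer. The last layer leads to a terminal state, at which all functions of the state vanish. We write $K\phi(z)=\sum_{s'}K(s'|z)\phi(s')$.

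A *plan* $\sigma$ maps states to actions. For a function $f$ on pairs, $J_K^\sigma(f;s)$ is the expected sum of $f$ from $s$ to the end of the episode under $\sigma$ and $K$. We abbreviate $J_K^\sigma(f)=J_K^\sigma(f;s_1)$.

The true kernel is $P$. Each visit to $z$ gives the principal an independent reward from a fixed distribution on $[0,1]$ with mean $r(z)$. She knows neither $P$ nor $r$. In episode $t$ she posts a *contract* $b_t$, which assigns a payment in $[0,4H]$ to every pair. She then observes the trajectory $z_{t,1},\dots,z_{t,H}$ and her rewards, and pays $\sum_hb_t(z_{t,h})$.

Let $N_t(z)$ be the number of visits to $z$ before episode $t$, or $1$ if there were none. Let $\hat r_t$ and $\hat P_t$ be the empirical rewards and kernel, taken to be zero and uniform at unvisited pairs.

### 2.1. Agent Model

**Assumption 1.** Before the principal randomizes in episode $t$, the agent fixes a private *perceived model* $(m_t,P_t)$, consisting of rewards in $[0,1]$ and a kernel. It may depend on the entire past. After seeing $b_t$, and before the episode starts, he decides whether to *lapse*. If he lapses, he acts arbitrarily. Otherwise he follows a *best response* $\sigma_t$, meaning a plan that is optimal from every state for rewards $m_t+b_t$ and kernel $P_t$. Given the past, his model and the principal's random draws, he lapses with probability at most a fixed number $p_t\le1/2$.

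Ties are broken arbitrarily, and we write $p=\sum_tp_t$.

We do not require $m_t$ to be accurate. For the kernel, we require only the accuracy that the shared trajectories provide. Let $d_H^2(\nu,\nu')=\sum_s(\sqrt{\nu(s)}-\sqrt{\nu'(s)})^2$ be the squared Hellinger distance. Put $\lambda=64S\ln(SAT)$ and
$$\mathcal K_t=\Big\{K:\ d_H^2\big(K(\cdot|z),P(\cdot|z)\big)\le\frac{\lambda}{4N_t(z)}\ \text{ for all }z\Big\}.$$
These sets shrink with $t$ and contain $P$.

**Assumption 2.** With probability at least $1-1/T$, we have $P_t\in\mathcal K_t$ for all $t$.

### 2.2. Principal's Regret

The clairvoyant knows $r$, $P$ and the current perceived model, and earns
$$\mathrm{OPT}_t=\max\big\{J_P^\sigma(r-b):\ b\text{ is a contract and }\sigma\text{ is a best response to }b\text{ under }(m_t,P_t)\big\}.$$

Let $v_t$ and $Q_t$ be the optimal value and action-value functions of $(m_t,P_t)$ without payments. The agent's *gap* is $g_t(s,a)=v_t(s)-Q_t(s,a)\in[0,H]$. We measure his movement by
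$$\mathrm{Var}=\sum_{t<T}\|g_{t+1}-g_t\|_\infty .$$
Let $\mathcal M(V,T)$ contain the agents who, under every policy of the principal, satisfy Assumptions 1 and 2 and $\mathbb E[\mathrm{Var}]\le V$. The regret of a policy $\pi$ is
$$\mathrm{Reg}(\pi,T)=\sup\ \mathbb E\sum_{t=1}^T\Big(\mathrm{OPT}_t-\sum_{h=1}^H(r-b_t)(z_{t,h})\Big),$$
where the supremum is over environments and agents in $\mathcal M(V,T)$. Each episode contributes at most $5H^2$.

## 3. Informed Agent

We first explain why the gaps are the quantities to track. Replacing a reward $f(s,a)$ by $f(s,a)+K\phi(s,a)-\phi(s)$ subtracts $\phi(s)$ from every $J_K^\sigma(f;s)$, by telescoping. It therefore preserves best responses (Ng et al. 1999).

With $K=P_t$ and $\phi=v_t$, this operation turns $m_t+b$ into $b-g_t$. Hence
$$J^\sigma_{P_t}(m_t+g_t)=v_t(s_1)\quad\text{for every plan }\sigma.\tag{1}$$
The agent can always choose actions with zero gap, so also
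$$J^\sigma_{P_t}(b-g_t)\ge0\quad\text{for every best response }\sigma\text{ to }b.\tag{2}$$

**Proposition 1.** *If $P_t=P$, then $\mathrm{OPT}_t=\max_\sigma J_P^\sigma(r-g_t)$.*

*Proof.* The upper bound follows from (2). For the lower bound, pay $g_t$ on the actions of $\sigma$ and nothing elsewhere. Then $b-g_t$ is zero on those actions and nonpositive on the others, so $\sigma$ is a best response. ∎

The principal would thus like to pay the gaps. Paying more than the gaps, however, does not ensure obedience.

**Example 1.** Let $H=2$ and $m_t\equiv0$, so all gaps vanish. At $s_1$, action 1 leads to $s$ and action 2 leads to $s'$, and the agent knows this. The principal pays $x>0$ for action 1 at $s_1$. Because of an old estimate, she also pays $2x$ for an action at $s'$. The agent takes action 2, although action 1 is paid more than its gap.

## 4. Learning Agent

### 4.1. The Payment Policy

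Our policy is called **P**robes and **R**each-**A**djusted **M**argins ($\pi_{\rm PRAM}$). It starts with an exploration phase. Each later episode is either a probe, which corrects an estimate $\hat g_t$ of the gaps, or an exploitation episode. Define
$$\beta_t=\min\Big\{1,\sqrt{\lambda/N_t}\Big\},\qquad u_t=\min\Big\{1,\frac{8H^2\lambda}{N_t}\Big\},\qquad T_0=\Big\lceil SL\sqrt{H^5n\lambda T}\Big\rceil .$$

The following contracts isolate a single gap by switching off all later payments.

**Lemma 1.** *Fix a plan $\sigma$ and $k\le H+1$. Suppose the contract pays $3H$ on $(s,\sigma(s))$ for all $s$ in layers before $k$. If $k\le H$, suppose it also pays $y\in[0,H]$ on one pair $z=(s,a)$ of layer $k$. It pays nothing else. Unless the agent lapses, he follows $\sigma$ before layer $k$. If he then takes $a$ at $s$, we have $g_t(z)\le y$. If he takes another action at $s$, we have $g_t(z)\ge y$.*

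#### 4.1.1. Exploration Phase of $\pi_{\rm PRAM}$

In episode $t\le T_0$, the principal uses Lemma 1 with $k=H+1$ to enforce a plan $\hat\sigma_t$ maximizing $J^\sigma_{\hat P_t}(u_t)$.

She then freezes $\bar P=\hat P_{T_0+1}$ and $\bar u=u_{T_0+1}$. For each state $s$, let $w(s)$ be the largest probability of reaching $s$ under $\bar P$, and let $\sigma^s$ be a plan attaining it.

#### 4.1.2. Probing Episodes of $\pi_{\rm PRAM}$

Initially $\hat g\equiv0$. A probe draws a pair $z=(s,a)$ and a step $\gamma\in\{\pm H2^{-j}:1\le j\le L\}$, independently and uniformly. Let $y$ be $\hat g_t(z)+\gamma$, clipped to $[0,H]$. The principal posts the contract of Lemma 1 for $\sigma^s$, $z$ and $y$.

She replaces $\hat g_t(z)$ by $y$ in two cases:

- $y>\hat g_t(z)$, and the agent reaches $s$ and declines $a$;
- $y<\hat g_t(z)$, and the agent reaches $s$ and takes $a$.

Otherwise the estimate stays unchanged. Let $M_t$ be the total distance moved by the entries of $\hat g$ before episode $t$. This is observable evidence of variation, so we probe with probability
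$$\rho_t=\min\Big\{1,\sqrt{\kappa(H+M_t)/T}\Big\},\qquad\kappa=SnL^2.$$

#### 4.1.3. Exploitation Episodes of $\pi_{\rm PRAM}$

The principal computes optimistic values by backward induction:
$$U_t(s)=\min\Big\{5H^2,\ \max_a\big(\hat r_t-\hat g_t+11H^2\beta_t+\hat P_tU_t\big)(s,a)\Big\}.\tag{3}$$
Her target $\hat\sigma_t(s)$ attains the inner maximum.

Given a margin level $x_t>0$, she sets
$$\mu(s)=\min\Big\{1,\frac{x_t}{w(s)}\Big\},\qquad W(s)=\mu(s)+\Big(1+\frac1H\Big)\max_a\bar PW(s,a),\tag{4}$$
with $\mu(s)=1$ when $w(s)=0$. Then $0\le W\le3H$, and the premium $c(s,a)=W(s)-\bar PW(s,a)$ lies in $[\mu(s),3H]$. She posts
$$b_t(s,a)=\big(\hat g_t(s,a)+c(s,a)\big)\,\mathbb 1\{a=\hat\sigma_t(s)\}.\tag{5}$$

Here $W(s)$ is the surplus that she intends to leave the agent from $s$ onward. Rare states get large margins, which cost little because they are seldom paid. The maximum in (4) stops the agent from deviating to collect those margins. The factor $1+1/H$ absorbs the difference between $\bar P$ and his private kernel.

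An *alarm* occurs if the agent deviates from $\hat\sigma_t$ at a visited state with $w(s)\ge x_t$.

#### 4.1.4. Algorithm and Regret Bound

**Algorithm 1** ($\pi_{\rm PRAM}$).

1. Run the exploration phase for $\min\{T_0,T\}$ episodes. Start the first epoch with $x=1/T$.
2. In each later episode $t$, probe with probability $\rho_t$. Otherwise post (5) with $x_t=x$.
3. After an exploitation episode, check whether the levels $x_t$ used in the current epoch sum to at least $1/S$. If so, start a new epoch with $x=1/T$. If not, double $x$ when there was an alarm.

Epochs consist of exploitation episodes only. Each episode needs at most two backward inductions, and the plans $\sigma^s$ are computed once.

**Theorem 1.** *Let $D=Ln\sqrt{S(H+V)T}+HSnLp$. For every $V\ge0$,*
$$\mathrm{Reg}(\pi_{\rm PRAM},T)\lesssim H^2(T_0+D)=\tilde O\Big(H^{9/2}S^2\sqrt{AT}+H^2S^{3/2}A\sqrt{(H+V)T}+H^3S^2Ap\Big).$$

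**Theorem 2.** *Let $0\le V\le T$. Already for $H=1$ and $A=2$, every policy has $\mathrm{Reg}(\pi,T)\gtrsim\sqrt{(1+V)T}+p$.*

Theorem 2 adapts the moving-target argument of Paes Leme et al. (2021). We include it to show that Theorem 1 is tight in $T$, $V$ and $p$.

### 4.2. Proof Outline of Theorem 1

The theorem is trivial if $T_0\ge T$ or $D>T/2$, so we exclude these cases. In particular, $T\ge SH$.

Let $\mathcal G$ be the event that $P_t,\hat P_t\in\mathcal K_t$ and $|\hat r_t-r|\le\beta_t$ for all $t$. By Assumption 2 and Lemma EC.1, $\mathbb P(\mathcal G^c)\le2/T$.

Let $w^\circ(s)$ be the true probability that $\sigma^s$ reaches $s$. For $t>T_0$, put $e_t=\hat g_t-g_t$ and
$$\eta=\max_{\sigma}\max_{K\in\{P,\bar P\}}J_K^\sigma(\bar u),\qquad\varepsilon_t=\sum_{s,a}w^\circ(s)|e_t(s,a)|,\qquad\theta_t=8\varepsilon_t+36SH\eta .$$
The principal does not observe $\theta_t$. We show that it is small on average, that it moves slowly, and that margin levels above it cause no alarms outside lapses.

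**Part I of the regret: estimation.** Let $M=M_{T+1}$.

**Lemma 2.** $\mathbb E[\eta\mathbb 1_{\mathcal G}]\lesssim H^4n\lambda L/T_0$.

**Lemma 3.** *The expected number of probes is at most $2D$. Moreover, $\sqrt{\kappa T\,\mathbb E[M]}\le2D$ and $SL\,\mathbb E\sum_{t>T_0}\varepsilon_t\lesssim D$.*

**Part II of the regret: incentives.** Call an exploitation episode *regular* if the agent does not lapse in it.

**Lemma 4.** *On $\mathcal G$, the following hold for $t>T_0$.*

*(i) Every plan satisfies $4J_{\bar P}^\sigma(|e_t|+7H^2\bar u)\le\theta_t$ and $J^\sigma_{P_t}(|e_t|)\le\theta_t$.*

*(ii) If a regular episode $t$ has an alarm, then $x_t\le\theta_t$.*

Let $I$ be the number of epochs and $X$ the number of lapses.

**Lemma 5.** *Each epoch has at most $L+2$ alarms, and its levels sum to at most $3/S$. On $\mathcal G$,*
$$I\le1+S+X+4S\sum_{t>T_0}\theta_t+\sqrt{32\,ST(M+n\mathrm{Var})}.$$

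In a regular episode, let $\alpha_t$ be the probability of an alarm, given everything up to the agent's choice of $\sigma_t$.

**Lemma 6.** *On $\mathcal G$, every regular episode satisfies $\mathrm{OPT}_t\le U_t(s_1)+\theta_t$ and*
$$U_t(s_1)+\theta_t-J_P^{\sigma_t}(r-b_t)\lesssim H^2\big(\theta_t+Sx_t+\alpha_t+J_P^{\sigma_t}(\beta_t)\big).$$

**Combining the two parts.** Lemmas 2 and 3 control $\sum_t\theta_t$. Lemma 5 then controls the margins and alarms. The last term in Lemma 6 is the usual cost of optimism. The calculation is in Section EC.1.8.

## 5. Examples of Agent's Strategies

The principal runs the same policy in every case below. The variation bounds allow arbitrary reward observations in $[0,1]$ for the agent.

### 5.1. Model-Based Learners

We consider three learners.

- A *certainty-equivalent* agent uses his empirical mean rewards and the kernel $\hat P_t$.
- A *Bayesian* agent uses posterior means under Beta and Dirichlet priors, each of total mass at most $S$ at each pair.
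- An *optimistic* agent adds a bonus in $[0,1]$ to either reward estimate and truncates the sum at $1$. The bonus is nonincreasing in the visit count.

Larger bounded bonuses can be accommodated by rescaling the unit of money.

**Proposition 2.** *These three agents belong to $\mathcal M\big(2n(H+2)(1+\ln T),\,T\big)$.*

### 5.2. Model-Free Learners

An *index agent* holds a table $Q_t$ with values in $[0,H]$. Unless he lapses, he maximizes $Q_t(s,a)+b_t(s,a)$ at each state, and so ignores later payments. His gap is $g_t(s,a)=\max_{a'}Q_t(s,a')-Q_t(s,a)$. We define $\mathrm{OPT}_t$ using this response rule.

One example is Q-learning with targets in $[0,H]$ and step size $(H+1)/(H+k)$ at the $k$th visit. This is the step size of Jin et al. (2018).

**Proposition 3.** *Theorem 1 holds for index agents with $\mathbb E[\mathrm{Var}]\le V$, without Assumption 2. The Q-learner above has $\mathrm{Var}\le2nH(H+1)\ln(1+T)$.*

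An agent who takes a random action with probability $\epsilon_t$ at each step is covered with $p_t=H\epsilon_t$, by drawing his coins in advance. Substituting Propositions 2 and 3 into Theorem 1 gives the following.

**Theorem 3.** *Against the three model-based learners or the Q-learner, with $p_t\le1/2$ and $p=\tilde O(\sqrt T)$, the regret of $\pi_{\rm PRAM}$ is $\tilde O(H^{9/2}S^2A^{3/2}\sqrt T)$.*

### 5.3. Social Welfare

Suppose now that the agent has true mean rewards $m(z)\in[0,1]$.

**Theorem 4.** *Let the agent belong to $\mathcal M(V,T)$. Suppose that with probability at least $1-1/T$ we have $|m_t-m|\le6H^2\beta_t$ for all $t$. Then, under $\pi_{\rm PRAM}$,*
$$\mathbb E\sum_{t=1}^T\Big(\max_\sigma J^\sigma_P(r+m)-\sum_h(r+m)(z_{t,h})\Big)\lesssim H^2(T_0+D).$$

By Hoeffding's inequality, the condition holds for the agents of Section 5.1 when their rewards are i.i.d. at each pair and the bonus is at most $4H^2\beta_t$.

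## 6. Conclusion

A variation budget on the follower's perceived model remains useful when he plans over several steps. Together with margins adjusted for reach, it gives the optimal dependence on the horizon and on the variation, using only state-action payments.

The optimal dependence on $S$, $A$ and $H$ remains open, as does the case of arbitrary transition beliefs. Our square-root bounds do not cover posterior sampling, whose perceived models fluctuate much more. We also do not treat agents who misrepresent their preferences to influence later episodes.

# Electronic Companion

## EC.1. Additional Material for Section 4

### EC.1.1. Supporting Results

Let $\mathbb E_t$ denote expectation given the past and the perceived model of episode $t$. A pair is visited at most once per episode, so
$$\sum_{t,h}\frac1{N_t(z_{t,h})}\le n(2+\ln T)\le3nL.\tag{6}$$

**Lemma EC.1.** *With probability at least $1-1/T$, all $t$ and $z$ satisfy $|\hat r_t(z)-r(z)|\le\beta_t(z)$ and $d_H^2(\hat P_t(\cdot|z),P(\cdot|z))\le\lambda/(16N_t(z))$.*

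*Proof.* Draw the i.i.d. outcomes of each pair in advance. The empirical law $\hat\nu$ of $k$ samples from a law $\nu$ on at most $S$ points satisfies
$$\mathbb P\big(\mathrm{KL}(\hat\nu\|\nu)>x\big)\le(k+1)^Se^{-kx}$$
(Cover and Thomas 2006, Theorem 11.2.1). For $k\le T$ and $x=\lambda/(16k)$, this is at most $(nT)^{-3}$. Also $d_H^2\le\mathrm{KL}$.

By Hoeffding's inequality, the reward bound fails after $k$ samples with probability at most $2e^{-2\lambda}\le(nT)^{-3}$. Take a union bound over $z$ and $k$. Both claims are trivial at unvisited pairs. ∎

**Lemma EC.2.** *Let $K,K'\in\mathcal K_t$ and $\delta=1/(4H^2)$.*

*(i) If $\phi$ takes values in an interval of length $F$, then $|(K-K')\phi|\le F\beta_t$.*

*(ii) If $0\le\phi\le F$, then $|(K-K')\phi|\le\delta K'\phi+Fu_t$.*

*(iii) If $f\ge0$ and $J^\sigma_K(f;\cdot)\le F$, then $J_K^\sigma(f;s)\le2J_{K'}^\sigma(f+Fu_t;s)$ for all $s$.*

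*Proof.* Fix $z$ and let $d=d_H(K(\cdot|z),K'(\cdot|z))$. The triangle inequality gives $d^2\le\lambda/N_t(z)$. The total variation distance is at most $\min\{1,d\}$, which proves (i).

The triangle inequality for the $\phi$-weighted Euclidean norm gives $|\sqrt{K\phi}-\sqrt{K'\phi}|\le d\sqrt F$. Therefore
$$|K\phi-K'\phi|\le2d\sqrt{FK'\phi}+Fd^2\le\delta K'\phi+2Fd^2/\delta .$$
The left side is also at most $F$, which proves (ii).

For (iii), put $\phi=J_K^\sigma(f;\cdot)$. By (ii),
$$\phi(s)\le\big(f+Fu_t+(1+\delta)K'\phi\big)(s,\sigma(s)).$$
Iterate this and use $(1+\delta)^H\le2$. ∎

On $\mathcal G$, the kernels $P$, $\bar P$ and $P_t$ for $t>T_0$ all lie in $\mathcal K_{T_0+1}$. Parts (ii) and (iii) therefore apply to them with $\bar u$.

### EC.1.2. Proof of Lemma 1

From a state in layer $h<k$, following $\sigma$ earns at least $3H(k-h)$. A plan that deviates at this state earns at most $3H(k-h-1)+H+y$, which is strictly less. So the agent follows $\sigma$.

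There are no payments after layer $k$. At $s$ he therefore maximizes $Q_t(s,a')+y\mathbb 1\{a'=a\}$. If he takes $a$, then $Q_t(z)+y\ge v_t(s)$. If he takes $a'\ne a$, then $v_t(s)\ge Q_t(s,a')\ge Q_t(z)+y$. ∎

### EC.1.3. Proof of Lemma 2

Work on $\mathcal G$, and fix $t\le T_0$, a plan $\sigma$ and $K\in\{P,\bar P\}\subset\mathcal K_t$. We have $\bar u\le u_t$. Two applications of Lemma EC.2(iii) with $F=H$ give
$$J_K^\sigma(\bar u)\le4HJ^\sigma_{\hat P_t}(u_t)\le4HJ^{\hat\sigma_t}_{\hat P_t}(u_t)\le16H^2J_P^{\hat\sigma_t}(u_t).$$
By Lemma 1, the agent follows $\hat\sigma_t$ with probability at least $1/2$. Hence $J_P^{\hat\sigma_t}(u_t)\le2\mathbb E_t\sum_hu_t(z_{t,h})$.

Summing over $t\le T_0$ and using (6), we obtain $T_0\,\mathbb E[\eta\mathbb 1_{\mathcal G}]\le32H^2\cdot8H^2\lambda\cdot3nL$. ∎

### EC.1.4. Proof of Lemma 3

*Total movement.* Let $M'$ be the part of $M$ incurred during lapses. In any other update, Lemma 1 shows that $y$ lies between $\hat g_t(z)$ and $g_t(z)$. Such an update reduces $\|\hat g-g_t\|_1$ by exactly the distance moved.

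This norm starts at no more than $nH$. Changes in $g_t$ add at most $n\mathrm{Var}$ to it, and lapses add at most $M'$. Thus
$$M\le n(H+\mathrm{Var})+2M'.$$

Put $\bar M=H+\mathbb E[M]$. Jensen's inequality gives $\mathbb E[\rho_t]\le\sqrt{\kappa\bar M/T}$. Since $\mathbb E|\gamma|\le H/L$, it follows that $\mathbb E[M']\le(Hp/L)\sqrt{\kappa\bar M/T}$. Consequently
$$\bar M\le2n(H+V)+\frac{2Hp}L\sqrt{\frac{\kappa\bar M}T},\qquad\text{so}\qquad\sqrt{\bar M}\le\sqrt{2n(H+V)}+\frac{2Hp}L\sqrt{\frac\kappa T}.$$
Multiplying by $\sqrt{\kappa T}$ gives $\sqrt{\kappa\bar MT}\le2D$. This proves the first two claims. Because $2D\le T$, it also gives $\kappa\bar M\le T$.

*Estimation error.* Suppose $|e_t(z)|>H/T$ at $z=(s,a)$. Then one of the $2L$ steps points toward $g_t(z)$ and has $|e_t(z)|/2\le|\gamma|<|e_t(z)|$.

If this pair and step are drawn, the agent does not lapse, and $s$ is reached, then Lemma 1 forces an update of size $|\gamma|$. Therefore
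$$\mathbb E_t[M_{t+1}-M_t]\ge\frac{\rho_t}{8nL}\Big(\varepsilon_t-\frac{nH}T\Big).$$

Next, $1/\rho_t\le1+\sqrt{T/(\kappa(H+M_t))}$ and $M_{t+1}\le H+M_t$. These imply
$$\sum_t\frac{M_{t+1}-M_t}{\rho_t}\le M+2\sqrt{MT/\kappa}.$$
Since $\kappa\bar M\le T$, the right side has expectation at most $3\sqrt{\bar MT/\kappa}\le6D/\kappa$. Hence
$$SL\,\mathbb E\sum_t\varepsilon_t\le SLnH+48D.$$
Finally, $SLnH\le D$ because $T\ge SH$. ∎

### EC.1.5. Proof of Lemma 4

(i) Apply Lemma EC.2(iii) to the indicator of $s$, with plan $\sigma^s$ and $F=1$. This gives $w(s)\le2w^\circ(s)+2\eta$. Since $|e_t|\le H$,
$$J_{\bar P}^\sigma(|e_t|)\le\sum_sw(s)|e_t(s,\sigma(s))|\le2\varepsilon_t+2SH\eta .$$
The first claim follows from $H\le S$. The second follows from the first, because Lemma EC.2(iii) gives $J_{P_t}^\sigma(|e_t|)\le2J_{\bar P}^\sigma(|e_t|+H^2\bar u)$.

(ii) Define
$$Y(s)=\max_a\bar PW(s,a),\qquad\xi=|e_t|+|(P_t-\bar P)W|,\qquad\Xi(s)=\max_\sigma J_{P_t}^\sigma(\xi;s).$$

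Shape the agent's reward with the potential $v_t+W$. His best responses are then those for
$$f(s,a)=b_t(s,a)-g_t(s,a)+P_tW(s,a)-W(s).$$
For $a=\hat\sigma_t(s)$, equation (5) gives $f=e_t+(P_t-\bar P)W$, so $|f|\le\xi$. For any other action, (4) gives
$$f(s,a)\le\xi(s,a)+Y(s)-W(s)=\xi(s,a)-\mu(s)-Y(s)/H .$$

Following $\hat\sigma_t$ from $s$ is thus worth at least $-\Xi(s)$. Any plan that deviates at $s$ is worth at most $\Xi(s)-\mu(s)-Y(s)/H$. A deviation at $s$ therefore implies
$$\mu(s)+Y(s)/H\le2\,\Xi(s).\tag{7}$$

It remains to bound $\Xi$. We have $\xi\le4H$, and Lemma EC.2(ii) gives $\xi\le|e_t|+\delta\bar PW+3H\bar u$. Put
$$B(s)=\max_\sigma J_{\bar P}^\sigma(|e_t|+7H^2\bar u;s).$$
Lemma EC.2(iii) with $F=4H^2$ yields
$$\Xi(s)\le2B(s)+2\delta\max_\sigma J_{\bar P}^\sigma(\bar PW;s).$$

We have $\bar PW(s',a)\le W(s')$ at every pair. Under $\bar P$, the expectation of $\bar PW$ is therefore nonincreasing from step to step, and it starts at no more than $Y(s)$. The last maximum is thus at most $HY(s)$.

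Since $4\delta H=1/H$, we get $2\Xi(s)\le4B(s)+Y(s)/H$. By (7), $\mu(s)\le4B(s)$.

Finally, consider the plan that follows $\sigma^s$ before the layer of $s$ and then follows the maximizer in $B(s)$. It shows that $w(s)B(s)\le B(s_1)$. At an alarm we have $w(s)\ge x_t$, so by (i),
$$x_t=w(s)\mu(s)\le4B(s_1)\le\theta_t.\qquad∎$$

### EC.1.6. Proof of Lemma 5

The level starts at $1/T\le1/S$ and is doubled only while it is below $1/S$. It therefore never exceeds $2/S$, and the levels in an epoch sum to at most $3/S$. There are at most $L+1$ doublings. Every alarm causes one, except possibly in the epoch's last episode. This proves the first statement.

At most one epoch is unfinished, and at most $X$ contain a lapse. Consider any other epoch, and let $\ell$ be its number of episodes. Its last level is at least $1/(S\ell)$.

If that level is $1/T$, then $\ell\ge T/S$. There are at most $S$ such epochs.

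Otherwise, some alarm in the epoch occurred at a level of at least $1/(2S\ell)$. Lemma 4(ii) gives $\theta_t\ge1/(2S\ell)$ at that time. Two cases remain.

*Case one: $\theta_t\ge1/(4S\ell)$ in every episode of the epoch.* The epoch then contributes at least $1/(4S)$ to $\sum_t\theta_t$. There are at most $4S\sum_t\theta_t$ such epochs.

*Case two: $\theta_t$ varies by at least $1/(4S\ell)$ during the epoch.* The weights $w^\circ(s)\le1$ and the number $\eta$ are fixed after $T_0$. The total variation of $\theta_t$ is therefore at most $8(M+n\mathrm{Var})$. If there are $k$ such epochs, of lengths $\ell_i$, the Cauchy–Schwarz inequality gives
$$k^2\le\Big(\sum_i\ell_i\Big)\Big(\sum_i\frac1{\ell_i}\Big)\le T\cdot4S\cdot8(M+n\mathrm{Var}).$$

Adding the counts proves the lemma. ∎

### EC.1.7. Proof of Lemma 6

*Optimism.* Let $(b,\sigma)$ attain $\mathrm{OPT}_t$, and define
$$\Phi(s)=J_P^\sigma(r-b;s)+J_{P_t}^\sigma(b-\hat g_t;s).$$
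Each summand takes values in an interval of length $5H^2$, and $\Phi\le5H^2$. By Lemma EC.2(i),
$$\Phi(s)\le\big(\hat r_t-\hat g_t+11H^2\beta_t+\hat P_t\Phi\big)(s,\sigma(s)).\tag{8}$$
Backward induction with (3) gives $\Phi\le U_t$.

By (2) and Lemma 4(i), $J^\sigma_{P_t}(b-\hat g_t)\ge-\theta_t$. Hence $\mathrm{OPT}_t\le U_t(s_1)+\theta_t$.

*Realized utility.* Note that $-H^2\le U_t\le5H^2$. If $\sigma_t(s)=\hat\sigma_t(s)$, then (3), (5) and Lemma EC.2(i) give
$$U_t(s)\le\big(r-b_t+c+18H^2\beta_t+PU_t\big)(s,\sigma_t(s)).$$
At any other state, $U_t(s)-J_P^{\sigma_t}(r-b_t;s)\le9H^2$.

Let $\psi_t$ be the probability that the trajectory contains a deviation. Unrolling up to the first deviation gives
$$U_t(s_1)-J_P^{\sigma_t}(r-b_t)\le J_P^{\sigma_t}(c)+18H^2J_P^{\sigma_t}(\beta_t)+9H^2\psi_t.\tag{9}$$

Under $\bar P$, the premium $c$ telescopes to $W(s_1)$ for every plan. By (4),
$$W(s_1)\le3\max_\sigma J^\sigma_{\bar P}(\mu)\le3\sum_sw(s)\mu(s)\le3Sx_t .$$
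Lemma EC.2(iii) with $F=3H^2$ now gives $J_P^{\sigma_t}(c)\le6Sx_t+6H^2\eta$.

A deviation without an alarm requires a visit to $\{s:w(s)<x_t\}$. Applying Lemma EC.2(iii) to the indicator of this set, with $F=H$, gives $\psi_t\le\alpha_t+2Sx_t+2H\eta$.

Substitute both bounds into (9) and use $H\eta\le\theta_t$. ∎

### EC.1.8. Proof of Theorem 1

By Lemma 3, the expected number of episodes that are not regular is at most $T_0+2D+p\le T_0+3D$. Each costs at most $5H^2$.

A regular episode has conditional expected regret $\mathrm{OPT}_t-J_P^{\sigma_t}(r-b_t)$. We bound this by Lemma 6 on $\mathcal G$ and by $5H^2$ otherwise. Since $\mathbb P(\mathcal G^c)\le2/T$,
$$\mathrm{Reg}\lesssim H^2\Big(T_0+D+\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_t(\theta_t+Sx_t)\Big]+\mathbb E\sum_t\alpha_t+\mathbb E\sum_tJ_P^{\sigma_t}(\beta_t)\Big),$$
where the sums run over regular episodes.

By (6) and Cauchy–Schwarz, the last term is at most $\sqrt{3HT\lambda nL}\lesssim T_0$.

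Next, $\mathbb E\sum_t\alpha_t$ is at most the expected number of alarms. By Lemma 5, this term and the term in $Sx_t$ together are $\lesssim1+L\,\mathbb E[I\mathbb 1_{\mathcal G}]$.

Lemmas 2 and 3 and the choice of $T_0$ give
$$SL\,\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{t>T_0}\theta_t\Big]\lesssim D+\frac{S^2L^2H^5n\lambda T}{T_0}\le D+T_0 .$$
Finally, Lemma 5, Jensen's inequality and Lemma 3 give
$$L\,\mathbb E[I\mathbb 1_{\mathcal G}]\lesssim L(S+p)+D+T_0+L\sqrt{ST(\mathbb E[M]+nV)}\lesssim D+T_0 .\qquad∎$$

### EC.1.9. Proof of Theorem 2

It suffices to prove each term of the bound separately. Label the two actions $0$ and $1$.

*The term $\sqrt T$.* Take $m_t\equiv0$, a fixed tie-breaking rule and no lapses. Payments are nonnegative, so the regret is at least the pseudo-regret of the induced actions in a two-armed Bernoulli bandit. In the worst case this is $\Omega(\sqrt T)$ (Auer et al. 2002a).

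*The term $p$.* Take $r(1)=1$, $r(0)=0$ and $m_t\equiv0$. Let the agent lapse with probability $p_t$ and then take action $0$. Each lapse costs at least $1$, and no episode has negative regret.

*The term $\sqrt{VT}$, for $V\ge1$.* Keep the same $r$, allow no lapses, and break ties toward action $1$. Let $\ell=\lceil\sqrt{T/V}\rceil$ and $\Delta=1/(4\ell)$.

Split the horizon into blocks of length $\ell$. In each block set $m_t(1)=0$ and $m_t(0)=y$, where $y$ is a fresh uniform draw from $\{\Delta,2\Delta\}$. Then $\mathrm{OPT}_t=1-y$ and $\mathrm{Var}\le\Delta T/\ell\le V$.

Fix a full block, the history before it and the principal's random draws. As long as she offers $b_t(1)-b_t(0)\ge2\Delta$, her observations do not depend on $y$.

- If she does so throughout the block, she loses at least $\ell\Delta=1/4$ when $y=\Delta$.
- Otherwise she is refused at least once when $y=2\Delta$, and loses at least $1/2$.

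No episode has negative regret. Each of the $\lfloor T/\ell\rfloor\ge\sqrt{VT}/4$ full blocks therefore costs at least $1/8$ in expectation. ∎

## EC.2. Additional Material for Section 5

### EC.2.1. Proof of Proposition 2

For $P_t=\hat P_t$, Assumption 2 follows from Lemma EC.1. At a visited pair, a Dirichlet posterior mean is within total variation distance $S/N_t(z)$ of $\hat P_t(\cdot|z)$. Its squared Hellinger distance from $\hat P_t(\cdot|z)$ is therefore at most $2S/N_t(z)\le\lambda/(16N_t(z))$. Lemma EC.1 and the triangle inequality give Assumption 2. The condition is trivial at unvisited pairs.

Backward induction on the Bellman equation gives
$$\|g_{t+1}-g_t\|_\infty\le2\|Q_{t+1}-Q_t\|_\infty\le2\sum_z\Big(|m_{t+1}(z)-m_t(z)|+H\,d_{TV}\big(P_{t+1}(\cdot|z),P_t(\cdot|z)\big)\Big).$$
The estimates at $z$ change only when $z$ is visited. The $k$th visit changes the reward estimate by at most $1/k$, and the kernel by at most $1/k$ in total variation. The bonus changes by at most $1$ overall. Summing gives
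$$\mathrm{Var}\le2n\big((H+1)(1+\ln T)+1\big)\le2n(H+2)(1+\ln T).\qquad∎$$

### EC.2.2. Proof of Proposition 3

Set $P_t=P$ in the analysis. The agent's response rule was used only in Lemma 1, in (2) and in Lemma 4(ii). We check each of them.

Lemma 1 holds because a payment of $3H$ exceeds every gap, and the choice at the probed state is as before.

Inequality (2) holds because every chosen pair satisfies $b(z)\ge g_t(z)$.

For Lemma 4(ii), a deviation at $s$ implies $b_t(z)\le g_t(z)$ at $z=(s,\hat\sigma_t(s))$. Hence $\mu(s)\le c(z)\le|e_t(z)|\le B(s)$, and the last step of that proof applies.

For Q-learning, the $k$th visit to a pair changes its entry by at most $H(H+1)/(H+k)$. Sum over visits and pairs, and use $\|g_{t+1}-g_t\|_\infty\le2\|Q_{t+1}-Q_t\|_\infty$. ∎

### EC.2.3. Proof of Theorem 4

Add the condition on $m_t$ to $\mathcal G$, so that $\mathbb P(\mathcal G^c)\le3/T$. Every episode has welfare regret at most $2H$. Consider a regular episode on $\mathcal G$, and let $\sigma$ maximize $J_P^\sigma(r+m)$. Define
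$$\Phi(s)=J_P^\sigma(r+m;s)-J_{P_t}^\sigma(m_t+\hat g_t;s).$$

The two terms lie in $[0,2H]$ and $[0,2H^2]$, respectively. Since $1+6H^2+2H+2H^2\le11H^2$, Lemma EC.2(i) shows that $\Phi$ satisfies (8). Hence $\Phi\le U_t$. By (1) and Lemma 4(i),
$$J_P^\sigma(r+m)\le U_t(s_1)+v_t(s_1)+\theta_t .$$

For the plan actually played, unrolling Lemma EC.2(i) under $P$ gives
$$J_P^{\sigma_t}(m+b_t)\ge J_{P_t}^{\sigma_t}(m_t+b_t)-11H^2J_P^{\sigma_t}(\beta_t)\ge v_t(s_1)-11H^2J_P^{\sigma_t}(\beta_t).$$

Since $r+m=(r-b_t)+(m+b_t)$, the conditional expected welfare regret of the episode is at most
$$U_t(s_1)+\theta_t-J_P^{\sigma_t}(r-b_t)+11H^2J_P^{\sigma_t}(\beta_t).$$
This obeys the bound of Lemma 6, so the summation in Section EC.1.8 applies unchanged. ∎
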